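# Nearly Optimal Sample Complexity of Differentially Private Link Prediction in Well-Specified Graph Models

Claude

*Autonomous unpublished manuscript*

Abstract—**Subgraph-based link predictors are made private by adding noise proportional to the dependency level, the number of training subgraphs that contain one link. For $k$-hop path subgraphs with degree bound $\theta$ and fixed $k$, this level has order $M=\theta^{\lceil k/2\rceil}$. We determine how much of this cost is unavoidable. We assume that the graph is one sample from one of $2^d$ known models whose link probabilities lie in $[1/4,3/4]$ and depend only on path subgraphs. The goal is a subgraph-based predictor with small average error $\alpha$ under a privacy budget $\varepsilon\le1$. In the worst case, $\Theta(dM/\alpha^2+dM/(\alpha\varepsilon))$ candidate links are necessary and sufficient. If the models are monotone, meaning that no link makes another less likely, the cost stops growing with $M$. For $M\ge1/\alpha^2$ the answer is $d/\alpha^3+d/(\alpha^{5/2}\varepsilon)$, up to constants and a factor $\log(1/\alpha)$ in the second term. Our bounds match to the same precision for smaller $M$. The monotone upper bound needs no limit on degrees or hops, but its algorithm is not computationally efficient.**

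Index Terms—**Differential privacy, Link prediction, Path subgraphs, Lower bounds**

## I. INTRODUCTION

Subgraph-based graph neural networks (GNNs) estimate the probability of a link from a small subgraph around its endpoints [2]. Training them privately is difficult because each link is both the label of one example and part of the input of many others.

The DPLP framework of Ran et al. [1] handles this by bounding the *dependency level*. It truncates degrees to $\theta$, keeps only the paths of length at most $k$ between the two endpoints, and scales its noise by the number of subgraphs that one link can enter. For $k\ge3$, its bound on this number is at least $\theta^{\lceil k/2\rceil+1}$. Its utility theorem for path heuristics assumes that the bound is negligible compared with the number of training examples [1, Thms. 1 and 3].

We ask whether every private learner must pay for dependency in this way. Since [1] gives no finite-sample error rate, we study the well-specified case, in which the true conditional link probabilities belong to the class being fitted. We distinguish arbitrary predictors from *monotone* ones, whose scores cannot fall when a link is added. Common Neighbors and the Katz index are monotone scores.

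**Example 1.** *Divide a set of candidate links into blocks. One further link, the key, appears with a probability that increases with a running total. In one model, a block adds 2 to the total at its first, third, fifth, … link. In a second model, it adds 2 at its second, fourth, sixth, … link. Give the blocks the same distribution in both models. A sample from one model then becomes a sample from the other by occasionally changing the key, so a private learner can hardly tell them apart. Yet, by Bayes' rule, the models disagree about every absent link in every block.*

A monotone model can support this example at error scale $\alpha$ with about $1/\alpha$ blocks of $1/\alpha$ links each. We show that no monotone class is substantially harder. Table I gives the results.

**TABLE I:** Optimal number of candidate links for well-specified classes of $2^d$ path-subgraph models with probabilities in $[1/4,3/4]$. Here $k\geq2$ is fixed, $\theta\ge6$, $\varepsilon\le1$, $\alpha$ is small, and $M=\theta^{\lceil k/2\rceil}$. Starred entries are tight up to a factor $\log(1/\alpha)$, and the others up to constants.

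| Models | Statistical term | Privacy term |
|---|---|---|
| Arbitrary | $dM/\alpha^2$ | $dM/(\alpha\varepsilon)$ |
| Monotone, $M\le1/\alpha$ | $dM/\alpha^2$ | $dM/(\alpha\varepsilon)$ |
| Monotone, $1/\alpha\le M\le1/\alpha^2$ | $d/\alpha^3$ | $d\sqrt M/(\alpha^{3/2}\varepsilon)$ * |
| Monotone, $M\ge1/\alpha^2$ | $d/\alpha^3$ | $d/(\alpha^{5/2}\varepsilon)$ * |

In this setting, our contributions are the following.

- We prove the lower bounds in Table I for all private learners that output a subgraph-based predictor. For arbitrary models, the exponent $\lceil k/2\rceil$ of $\theta$ cannot be reduced.
- We give a private learner for monotone models with bounded odds that uses no degree projection and no hop limit. It also applies to sparse graphs in which every pair is a candidate, at a logarithmic cost.
- We show that the upper and lower bounds match as stated in Table I. In particular, the privacy exponent $5/2$ is optimal.

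Section II discusses earlier work, and Section III defines the problem. Section IV gives the lower bounds. Section V describes the learner, Section VI analyzes it, and Section VII concludes. Proofs are in the Appendix.

## II. RELATED WORK

Private GNN training relies on bounding how many examples a node or link affects [1], [3], or on perturbing aggregation [4]. Recent work improves contribution bounding for relational and multi-user data [5], [6] and constructs stable degree projections [7]. Mandal and Nandy [8] study privacy and utility in the $\beta$-model, whose links are independent. We know of no published matching bounds for private learning from dependent path subgraphs.

Fitting conditional probabilities to one dependent sample goes back to Besag [9]. Chatterjee [10] and Dagan et al. [11] analyze it for Ising models. The error bound in [11] is exponential in a bound on the total interaction at one variable. The closest private result is that of Chakraborty et al. [12], who estimate one Ising parameter from one sample, with noise calibrated to the interaction strengths. Zhang et al. [13] privately learn Markov random fields from independent samples. These works estimate parameters or structure. We estimate conditional probabilities, and our monotone upper bound permits interactions of any order with no bound on their total.

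We use several established ideas. Our selection step combines the exponential mechanism [14], pairwise hypothesis tests [15], and the conversion of robustness into privacy [16]. Conditioning on most variables to weaken the dependence among the rest appears in [11]. Lipschitz extensions were brought to graph privacy in [17]. Our extension uses Kirszbraun's theorem, the Mazur map, and approximation through a net, all standard in nonlinear functional analysis [18]. The balance between observed links and predicted odds in Appendix C is an exponential form of the Georgii–Nguyen–Zessin identity [19]. Our lower bound uses the private Assouad method [20], and its square-root scaling resembles that of user-level privacy [21].

## III. PRELIMINARIES AND PROBLEM FORMULATION

### A. Notations

A *host* consists of a public node set $V$, a public set $E_0$ of fixed links, and a disjoint public set $U$ of candidate links. Its degree is the maximum degree of $(V,E_0\cup U)$. The private input is a set $x\subseteq U$, which defines the graph $G_x=(V,E_0\cup x)$. Present and absent candidates are the positive and negative examples. One may take $E_0=\emptyset$ and let $U$ contain all pairs.

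For $e=(u,v)$, the *$k$-hop path subgraph* $S_e$ is the union of the simple $u$–$v$ paths in $G_x$ with lengths from $2$ to $k$ [1]. Nodes keep their identities. We identify sets with their indicator vectors and write

$$M=\theta^{\lceil k/2\rceil},\qquad M_1=\min\{M,1/\alpha\},\qquad M_2=\min\{M,1/\alpha^2\}.$$

### B. Graph Models

A *model* is a strictly positive distribution $P$ on the subsets of $U$. Its odds and link probabilities are

$$r^P_e(x)=\frac{P(x\cup\{e\})}{P(x\setminus\{e\})},\qquad p^P_e(x)=\frac{r^P_e(x)}{1+r^P_e(x)}.$$

Let $\rho^P(x)$ be the vector with entry $r_e^P(x)$ for $e\notin x$ and entry $0$ for $e\in x$.

**Definition 1.** *$P$ is a $k$-path model if each $p^P_e$ depends on $x$ only through $S_e$. It is monotone if $r^P_e(z)\le r^P_e(x)$ for all $e$ and all $z\subseteq x$.*

Monotonicity is equivalent to nonnegativity of all mixed second differences of $\log P$. For example, let $\log P$ be a linear function of $x$ plus a nonnegative combination of the numbers of cycles of lengths $3,\dots,k+1$. The log-odds are then an intercept plus a weighted path count, as in Common Neighbors and the truncated Katz score of [1].

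### C. Link-level Differential Privacy

**Definition 2.** *A learner $\mathcal A$ is $(\varepsilon,\delta)$-link-DP if $\Pr[\mathcal A(x)\in O]\le\exp(\varepsilon)\Pr[\mathcal A(x')\in O]+\delta$ for all events $O$ whenever $|x\triangle x'|=1$. When $\delta=0$, it is $\varepsilon$-link-DP.*

Suppose that a score changes by at most $\Delta$ between such inputs. Selecting an option with probability proportional to $\exp(\varepsilon\cdot\mathrm{score}/(2\Delta))$ is $\varepsilon$-link-DP [14]. Among at most $2^d$ options, the selected score falls short of the best by $g$ or more with probability at most $2^d\exp(-\varepsilon g/(2\Delta))$.

### D. Problem Formulation

The learner knows a class $\mathcal P$ of at most $2^d$ models, where $d\ge1$ is an integer. It receives one sample $x$ from an unknown $P\in\mathcal P$ and outputs a predictor $\hat p$. As in [1], privacy applies to the released predictor, which is then evaluated on the graph. Its error is

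$$\mathrm{err}=\sum_{e\in U\setminus x}|\hat p_e(x)-p_e^P(x)|.$$

A *standard instance* has a host of degree at most $\theta$ and a class of $k$-path models whose link probabilities lie in $[1/4,3/4]$. On such an instance, $\hat p_e$ may depend on $x$ only through the connected components of the endpoints of $e$. This allows path and neighborhood subgraphs of every radius.

A learner is *$\alpha$-accurate* if $\mathrm{err}\le\alpha|U|$ with probability at least $0.999$ for every $P\in\mathcal P$. Let $N_{\rm all}$ be the least integer such that every standard instance with $|U|\ge N_{\rm all}$ has an $\alpha$-accurate $\varepsilon$-link-DP learner. Define $N_{\rm mon}$ in the same way for classes of monotone models.

## IV. LOWER BOUNDS FOR PATH SUBGRAPHS

### A. Dependency Level

Let $\Gamma(e)$ be the set of candidates other than $e$ that share with $e$ a host cycle of length at most $k+1$. Put $M'=\lfloor\theta/3\rfloor^{\lceil k/2\rceil}$. For $\theta\ge6$, we have $M'\ge4^{-\lceil k/2\rceil}M$.

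**Lemma 1.** *Let $k\ge2$ and $\theta\ge6$.*

*(a) In a host of degree at most $\theta$, $S_e$ is determined by $x\cap\Gamma(e)$, and $|\Gamma(e)|<2M$.*

*(b) For any number of candidates up to $M'$, there is a host of degree at most $\theta$ on which every model is a $k$-path model.*

*Proof.* See Appendix A. □

### B. A Pair of Hard Models

A *gadget* has one key link and $n=mb$ other candidates, called leaves, arranged in $m$ blocks of size $b$. For a set $z$ of leaves with blocks $z_1,\dots,z_m$, put

$$X_i=|z_i|-b/2,\qquad X=\sum_iX_i,\qquad Y=\sum_i(-1)^{|z_i|}.$$

Let $0<a\le1/8$ and $\phi(v)=\frac12+\frac14\tanh v$. For $\sigma=\pm1$, the model $P_\sigma$ draws $z$ from a distribution $\mu$ and then includes the key with probability $\phi(a\,u_\sigma(z))$. We use two versions.

- In the *unrestricted gadget*, $m=1$, $\mu$ is uniform, and $u_\sigma=\sigma Y/2$.
- In the *monotone gadget*, $b$ is odd, $ab\le1/8$, $a^2n\le1/64$, and
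$$\mu(z)\propto\exp\Big(a\sum_iX_i^2+4a^2X^2\Big),\qquad u_\sigma=X+\sigma Y/2.$$

The second version implements Example 1. Its quadratic terms supply enough attraction between leaves to make both models monotone.

**Lemma 2.** *Both gadgets satisfy the following, with an absolute constant $c_0>0$.*

*(a) All link probabilities lie in $[1/4,3/4]$. In the monotone gadget, $P_+$ and $P_-$ are monotone.*

*(b) $\mathrm{KL}(P_+\|P_-)\le a^2m$. The two models have a coupling with expected Hamming distance at most $a\sqrt m/2$.*

*(c) There is a set $\mathcal E$ with $\mu(\mathcal E)\ge1/3$ on which at least $n/2$ leaves are absent. If $z\in\mathcal E$ and the key is absent, the two link probabilities of each absent leaf differ by at least $c_0a$.*

*Proof.* See Appendix B. □

Define $M_1'$ and $M_2'$ like $M_1$ and $M_2$, with $M'$ in place of $M$.

**Theorem 1.** *There are absolute constants $c,\alpha_0>0$ with the following property. Let $k\ge2$, $\theta\ge6$, $0<\alpha\le\alpha_0$, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon$. There is a standard instance with*
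$$|U|\ge c\Big(\frac{dM'}{\alpha^2}+\frac{dM'}{\alpha\varepsilon}\Big)$$
*on which no $(\varepsilon,\delta)$-link-DP learner is $\alpha$-accurate. There is also such an instance with monotone models and*
$$|U|\ge c\Big(\frac{dM_1'}{\alpha^2}+\frac{d\sqrt{M_1'M_2'}}{\alpha\varepsilon}\Big).$$

*Proof.* See Appendix B. □

## V. PRIVATE LEARNING WITHOUT DEGREE PROJECTION

### A. Overview

In a typical sample from a monotone model, the odds of the absent links sum to roughly the number of present links. This balance survives a small number of changes to the graph. Deleting links moves all odds in the same direction, so their changes cannot cancel. The predictions must therefore be stable in total.

The learner hides a small random set of candidates and uses it to compare models. A comparison needs a weight for each candidate, indicating which model predicts it more strongly. These weights can be far less stable than the predictions, so we smooth them by a Lipschitz extension. The learner then selects a model whose fit survives many link changes.

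### B. Implementation

Let $\mathcal P$ consist of monotone models with odds in $[r_{\min},\kappa]$, where $0<r_{\min}\le1\le\kappa$. Let $N\le|U|$ be a public number, intended as a bound on $|x|$. In this section and the corresponding proofs, constants depend only on $\kappa$.

For $0<s\le1/2$ and $1/s\le K\le1/s^2$, set

$$\Lambda=\log\frac{\kappa|U|}{r_{\min}s^3N},\qquad L=\frac\Lambda s,\qquad t=\Big\lfloor\frac{s^{3/2}N}{\sqrt K\,\Lambda}\Big\rfloor.\tag{1}$$

Then $\Lambda\ge1$, $Lt\le sN$ and $t\le s^2N$.

*1) Masking:* Draw $H\subseteq U$ by including each candidate independently with probability $s$. For a model $Q$, let $\mathcal S_Q$ consist of the sets $y$ with $\|\rho^Q(y)\|_1\le C_1N$ and

$$\|\rho^Q(y)-\rho^Q(z)\|_1\le C_1(sN+L|y\setminus z|)\quad\text{for all }z\subseteq y.$$

Taking $z=y\cap y'$ shows that

$$\|\rho^Q(y)-\rho^Q(y')\|_1\le C_1(2sN+L|y\triangle y'|)\quad\text{for }y,y'\in\mathcal S_Q.\tag{2}$$

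**Lemma 3 (Stability).** *Let $x\sim P\in\mathcal P$, and let $C_1$ be a sufficiently large constant. With probability $1-O(\exp(-s^3N))$, either $|x|>N$ or both of the following hold.*

*(a) Every $x'$ with $|x\triangle x'|\le t$ satisfies $x'\setminus H\in\mathcal S_P$ and $\|\rho^P(x')-\rho^P(x'\setminus H)\|_1\le C_1sN$.*

*(b) $|x\cap H|\le s\|\rho^P(x\setminus H)\|_1+C_1s^2N$.*

*Proof.* See Appendix C. □

*2) Comparison Weights:* The next lemma supplies one weight map for each unordered pair of models. The map is chosen without looking at the data.

**Lemma 4.** *For distinct $P,Q\in\mathcal P$, there is a map $w=w^{\{P,Q\}}:2^U\to[-1,1]^U$ such that, for all $y\in\mathcal S_P\cap\mathcal S_Q$ and all $y'\subseteq U$,*

$$|\langle w(y),\rho^P(y)-\rho^Q(y)\rangle|\ge\|\rho^P(y)-\rho^Q(y)\|_1-O(sN),\tag{3}$$

$$\sum_e\big(\rho_e^P(y)+\rho_e^Q(y)\big)\big(w_e(y')-w_e(y)\big)^2=O\Big(sN+\frac Ls|y\triangle y'|\Big).\tag{4}$$

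*Proof.* See Appendix D. □

The *general setting* of the algorithm uses these weights and $K=1/s^2$. For a standard instance with $M\le1/s^2$, the *local setting* instead uses $w=\mathrm{sgn}(\rho^P-\rho^Q)$, with a fixed ordering of each pair, and $K=\max\{M,1/s\}$. Inequality (3) holds in both settings.

*3) Selection:* Fix $H$ and write $y=x\setminus H$. A model $Q$ *fits* $x$ if both of the following conditions hold.

- **(F1)** $y\in\mathcal S_Q$ and $\|\rho^Q(x)-\rho^Q(y)\|_1\le C_1sN$.
- **(F2)** For every other $Q'\in\mathcal P$ with $y\in\mathcal S_{Q'}$,
$$\big|\langle w^{\{Q,Q'\}}(y),\ \mathbf 1_{x\cap H}-s\rho^Q(y)\rangle\big|\le C_2s^2N.$$

The constant $C_2$ is chosen in Lemma 5.

---

**Algorithm 1: SELECT-STABLE-MODEL**

**Data:** Links $x$; class $\mathcal P$; parameters $s,K,N,\varepsilon$.

**Result:** A link predictor.

1. Draw the mask $H$.
2. For each $Q\in\mathcal P$, let $\mathrm{score}(Q)$ be the Hamming distance from $x$ to the nearest set that $Q$ does not fit, capped at $t$. If there is no such set, the score is $t$.
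3. Draw $Q$ with probability proportional to $\exp(\varepsilon\cdot\mathrm{score}(Q)/2)$.
4. Return $p^Q$.

---

## VI. THEORETIC ANALYSES

### A. Privacy Analysis

The mask is independent of the input. For a fixed mask, each score is a capped distance to a fixed family of sets, so it has sensitivity at most one. Algorithm 1 is therefore $\varepsilon$-link-DP on all inputs, whether or not they come from a model in $\mathcal P$.

### B. Utility Analysis

**Lemma 5.** *Let $x\sim P\in\mathcal P$, and let $C_2$ be a sufficiently large constant. In either setting, with probability $1-O(2^d\exp(-s^3N))$, either $|x|>N$ or $P$ fits every $x'$ with $|x\triangle x'|\le t$.*

*Proof.* See Appendix E. □

**Theorem 2.** *Let $\mathcal P$ contain at most $2^d$ monotone models with odds in $[r_{\min},\kappa]$, on any host. Let $0<\alpha,\varepsilon\le1$. There is a constant $C=C(\kappa)$ such that, if $N\le|U|$ and*

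$$N\ge C\left(\frac d{\alpha^3}+\frac d{\alpha^{5/2}\varepsilon}\log\frac{2|U|}{\alpha Nr_{\min}}\right),$$

*then an $\varepsilon$-link-DP learner has the following guarantee. For every $P\in\mathcal P$, with probability at least $0.999$, either $|x|>N$ or $\mathrm{err}\le\alpha N$.*

*Proof.* See Appendix F. □

**Remark.** *Suppose that every pair is a candidate and $r_{\min}\ge|V|^{-O(1)}$. The logarithm is then $O(\log(|V|/\alpha))$. The error is summed over all absent pairs, while $N$ need only bound the number of present links. The theorem is therefore meaningful for sparse graphs.*

### C. Optimality Analysis

**Theorem 3.** *Fix $k\ge2$. For $\theta\ge6$, $0<\alpha\le\alpha_0$ and $0<\varepsilon\le1$,*

$$N_{\rm all}=\Theta\Big(\frac{dM}{\alpha^2}+\frac{dM}{\alpha\varepsilon}\Big),$$

$$\Omega\Big(\frac{dM_1}{\alpha^2}+\frac{d\sqrt{M_1M_2}}{\alpha\varepsilon}\Big)\le N_{\rm mon}\le O\Big(\frac{dM_1}{\alpha^2}+\frac{d\sqrt{M_1M_2}}{\alpha\varepsilon}\log\frac1\alpha\Big).$$

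*The logarithm can be omitted when $M\le1/\alpha$. Only the constants in the lower bounds depend on $k$.*

*Proof.* See Appendix F. □

### D. Time Complexity Analysis

The definitions of the stable sets, weights and scores range over all subsets of $U$. Algorithm 1 establishes how much data is sufficient. We do not claim a polynomial-time implementation.

## VII. CONCLUSION

For well-specified path-subgraph models, every private subgraph-based learner pays for the dependency level in the worst case. For monotone models with bounded odds, the cost is instead capped by a power of the target accuracy. At fixed accuracy, privacy budget and class size, it does not grow with the degree or the number of hops.

Our hard instances use public fixed links and node identities, and we do not claim that they are hard for every particular GNN architecture. It remains open whether the logarithm in Theorem 3 can be removed and whether the monotone rate can be reached efficiently.

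## VIII. APPENDIX

We use three standard facts.

- **Bernstein's inequality.** For independent Bernoulli variables $\zeta_e$ with means $\pi_e$ and a fixed $v\in[-2,2]^U$, with probability at least $1-2\exp(-\ell)$,
$$|\langle v,\zeta-\pi\rangle|=O\Big(\sqrt{\ell\textstyle\sum_e\pi_ev_e^2}+\ell\Big).$$
- **Squares of sub-Gaussian variables.** If $\mathbb E\exp(\lambda Z)\le\exp(\lambda^2v/2)$ for all $\lambda$, then $\mathbb E\exp(cZ^2)\le(1-2cv)^{-1/2}$ for $0\le c<1/(2v)$.
- **Kirszbraun's theorem [18].** A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same Lipschitz constant.

### A. Proof of Lemma 1

Put $j=\lceil k/2\rceil-1$.

(a) Every path in $S_e$ forms a cycle of length at most $k+1$ with $e$. This proves the first claim. Each link of such a cycle has an endpoint within host distance $j$ of an endpoint of $e$. There are at most $2\sum_{i=0}^j(\theta-1)^i\le2\theta^j$ such nodes. They meet at most $2M$ links, including $e$.

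(b) Let $q=\lfloor\theta/3\rfloor$. The undirected de Bruijn graph on words of length $i$ over $q$ symbols has degree at most $2q$ and diameter at most $i$. For $i=0$ it is one node. Take as fixed links two disjoint such graphs, $A$ with word length $j$ and $A'$ with word length $\lfloor k/2\rfloor$.

Number each side from zero. Join node $i$ of $A$ by candidates to nodes $i,\dots,i+q-1$ of $A'$, modulo $|A'|$. Since $|A'|\ge\max\{|A|,q\}$, this gives $M'$ candidates and degree at most $3q$. Discard any candidates that are not needed.

Let $(u,v)$ and $(u',v')$ be distinct candidates, with the second present. Travel from $u$ to $u'$ in $A$, cross to $v'$, and travel to $v$ in $A'$, using shortest paths. This is a simple path of length between $2$ and $j+1+\lfloor k/2\rfloor=k$. Thus $S_e$ determines $x\setminus\{e\}$ for every candidate $e$. □

### B. Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Let $g$ be $\log\phi$ when the key is present and $\log(1-\phi)$ otherwise. Direct differentiation gives

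$$\tfrac13\operatorname{sech}^2v\le|g'(v)|\le1,\qquad|g''(v)|\le2.$$

We have $\log P_\sigma=\log\mu+g(au_\sigma)$.

(a) The key's probability lies in $[1/4,3/4]$. A leaf's log-odds have absolute value at most $a$ in the unrestricted gadget. In the monotone gadget, the bound is $ab+4a^2n+2a<\log3$.

In the monotone gadget, adding a leaf to block $i$ increases $u_\sigma$ by

$$1-\sigma(-1)^{|z_i|}\in\{0,2\}.\tag{5}$$

The key's odds therefore never decrease, so the mixed differences involving the key are nonnegative.

For leaves in different blocks, the mixed difference of $g(au_\sigma)$ is at least $-2(2a)^2$, and that of $\log\mu$ is $8a^2$. For leaves in one block, the first is $\pm[g(au_\sigma+2a)-g(au_\sigma)]\ge-2a$, and the second is $2a+8a^2$. Both sums are nonnegative.

(b) We first show that $\mathbb E_\mu Y^2\le3m$. This is immediate for the unrestricted gadget.

For the monotone gadget, let $\mu_0\propto\exp(a\sum_iX_i^2)$, with expectation $\mathbb E_0$. Its blocks are independent. Complementing a block preserves $\mu_0$ and negates both $X_i$ and $(-1)^{|z_i|}$, because $b$ is odd. Hence $X_i$ is symmetric and $\mathbb E_0Y^4\le3m^2$.

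Under the uniform law, $X_i$ is sub-Gaussian with $v=b/4$. Therefore

$$\mathbb E_0\exp(X_i^2/b)\le\mathbb E_{\rm unif}\exp\big((a+1/b)X_i^2\big)\le\big(1-(ab+1)/2\big)^{-1/2}\le2.$$

It follows that $\mathbb E_0X_i^{2j}\le2\,j!\,b^j$. Symmetry and $\binom{2j}j\ge2$ for $j\geq1$ give $\mathbb E_0\exp(\lambda X_i)\le\exp(\lambda^2b)$. Thus $X$ is sub-Gaussian with $v=2n$, and

$$\mathbb E_0\exp(8a^2X^2)\le(1-32a^2n)^{-1/2}\le\sqrt2.$$

Since $\mu\le\exp(4a^2X^2)\mu_0$, this bound and Cauchy–Schwarz yield

$$\mathbb E_\mu\exp(4a^2X^2)\le\sqrt2,\qquad\mathbb E_\mu Y^2\le(3\sqrt2\,m^2)^{1/2}\le3m.\tag{6}$$

Now use the same leaves in both models. The key probabilities differ by at most $a|Y|/4$, whose mean is at most $a\sqrt m/2$. This gives the coupling. For $p'\in[1/4,3/4]$, the divergence between Bernoulli laws with means $p$ and $p'$ is at most $\frac{16}3(p-p')^2$. Averaging gives the bound $a^2m$.

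(c) For the unrestricted gadget, take $\mathcal E=\{X\le0\}$. The two log-odds of a leaf differ by $2|g(a/2)-g(-a/2)|=\Omega(a)$.

For the monotone gadget, take $\mathcal E=\{X\le0,\ |aX|\le1,\ |aY|\le1\}$. By symmetry and (6),

$$\mu(\mathcal E)\ge\tfrac12-\sqrt2\exp(-4)-\tfrac3{64}>\tfrac13.$$

The increment (5) is $2$ for one sign $\sigma$ and $0$ for the other. The log-odds therefore differ by $|g(au_\sigma+2a)-g(au_\sigma)|$. On $\mathcal E$, both arguments lie in $[-2,2]$, so the difference is $\Omega(a)$.

Finally, the logistic function has derivative at least $3/16$ wherever its value lies in $[1/4,3/4]$. □

**Proof of Theorem 1.** Set $a=1000\alpha/c_0$, and choose $\alpha_0\le1/2$ so that $a\le1/8$. For the unrestricted instance, take $n=b=M'-1$. For the monotone instance, let $b$ be the largest odd integer at most $\min\{M'-1,1/(8a)\}$, and put

$$m=\big\lfloor\min\{M'-1,1/(64a^2)\}/b\big\rfloor\ge1.$$

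In this case $b=\Theta(M_1')$ and $n=\Theta(M_2')$. In both cases, let

$$R=\Big\lfloor\max\Big\{\frac1{2a^2m},\frac1{2\varepsilon a\sqrt m}\Big\}\Big\rfloor\ge1.$$

Form $d$ groups of $R$ independent gadgets, each on its own copy of the host from Lemma 1(b). For $\sigma\in\{\pm1\}^d$, the gadgets of group $i$ follow $P_{\sigma_i}$. This is a standard instance, and it is monotone when its gadgets are. Its size is as claimed, since

$$|U|=dR(n+1)=\Omega\Big(\frac{db}{a^2}+\frac{d\sqrt{bn}}{a\varepsilon}\Big).$$

Choose $\sigma$ uniformly. Fix one gadget in group $i$, its contents, and all signs other than $\sigma_i$. We compare the learner's output laws for the two values of $\sigma_i$.

By Lemma 2(b) and Pinsker's inequality, their total variation distance is at most $a\sqrt{mR/2}$. Also, changing one link moves a private output by at most $1-\exp(-\varepsilon)+\delta\le2\varepsilon$ in total variation. Coupling the remaining gadgets therefore gives the bound $\varepsilon Ra\sqrt m$. By the choice of $R$, one of these bounds is at most $1/2$.

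Call an absent leaf *bad* if its prediction error is at least $c_0a/2$. Suppose that the fixed gadget has leaves $z\in\mathcal E$ and no key. Predictions in it depend only on the learner's output and these contents. By Lemma 2(c), the probabilities that a given absent leaf is bad under the two signs sum to at least $1/2$.

These contents have probability at least $\mu(z)/4$ under either sign. The expected number of bad leaves in the gadget is thus at least

$$\sum_{z\in\mathcal E}\frac12\cdot\frac{\mu(z)}4\cdot\frac12\cdot\frac n2\ge\frac{n+1}{192}.$$

For some $\sigma$, the expected total is at least $|U|/192$. The total never exceeds $|U|$, so it is at least $|U|/400$ with probability at least $1/192-1/400>0.001$. On that event, $\mathrm{err}\ge c_0a|U|/800>\alpha|U|$. □

### C. Proof of Lemma 3

Omit the superscript $P$, and define $D(x)=|x|-\|\rho(x)\|_1$. For $z\subseteq x$, monotonicity gives

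$$\begin{aligned}0\le\|\rho(x)-\rho(z)\|_1&=\|\rho(x)\|_1-\|\rho(z)\|_1+2\sum_{e\in x\setminus z}r_e(z)\\&\le D(z)-D(x)+(1+2\kappa)|x\setminus z|.\end{aligned}\tag{7}$$

We will bound $D$ near $x$ and near $x\setminus H$.

*Step 1: Two exponential moments.* For $T$ disjoint from $x$, monotonicity gives $P(x)\prod_{e\in T}r_e(x)\le P(x\cup T)$. Expanding the product below, we obtain

$$\mathbb E\Big[(1-s)^{|x|}\prod_{e\notin x}(1+sr_e(x))\Big]\le\sum_{x\cap T=\emptyset}(1-s)^{|x|}s^{|T|}P(x\cup T)=1.\tag{8}$$

Give the candidates independent rate-one exponential lifetimes $\omega_e$, and put $x_u=\{e\in x:\omega_e>u\}$. Define

$$\nu_u(z)=\mathbb E\Big[\mathbf 1\{x_u=z\}\exp\int_0^uD(x_v)\,dv\Big].$$

The forward equation of this finite-state process is

$$\partial_u\nu_u(z)=\sum_{e\notin z}\nu_u(z\cup\{e\})+(D(z)-|z|)\nu_u(z).$$

The initial value $\nu_0=P$ is stationary, because $\sum_{e\notin z}P(z\cup\{e\})=\|\rho(z)\|_1P(z)$. Hence, for every $u\ge0$,

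$$\mathbb E\exp\int_0^uD(x_v)\,dv=1.\tag{9}$$

*Step 2: Passing to all other graphs.* Suppose that $\mathbb E\exp f(x,\omega)\le1$. We have $P(x)\le(\kappa/r_{\min})^{|T|}P(x\triangle T)$. By the definition of $\Lambda$,

$$\mathbb E\sum_{T\subseteq U}\exp\big(f(x\triangle T,\omega)-\Lambda|T|\big)\le\sum_{T\subseteq U}\Big(\frac{s^3N}{|U|}\Big)^{|T|}\le\exp(s^3N).$$

By Markov's inequality, with probability at least $1-\exp(-s^3N)$,

$$f(x',\omega)\le2s^3N+\Lambda|x\triangle x'|\quad\text{for every }x'.\tag{10}$$

*Step 3: Bounding $D$.* Let $\tau=-\log(1-s)\ge s$. Realize the mask as $H=\{e:\omega_e\le\tau\}$, and put $H'=\{e:\omega_e\le2\tau\}$. Given $x$ with $|x|\le N$, Bernstein's inequality gives

$$|x\cap H'|=O(sN),\qquad|x\cap H|\le s|x|+O(s^2N),\tag{11}$$

except with probability $O(\exp(-s^3N))$. Assume that $|x|\le N$, that (11) holds, and that (10) holds for both (8) and (9), with $u=2\tau$.

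Fix any $x'$. Put $y'=x'\setminus H$ and $F=sN+L|x\triangle x'|$. The bound from (8) implies

$$\frac{s\|\rho(x')\|_1}{1+s\kappa}-\frac{s|x'|}{1-s}\le2s^3N+\Lambda|x\triangle x'|.$$

Since $|x'|\le N+|x\triangle x'|$, this gives $D(x')\ge-O(F)$. We also have $|x'\cap H'|=O(F)$, so (7) gives $D(y')\ge-O(F)$.

Apply (7) to $x'_v\subseteq x'$ for $v\le\tau$, and to $x'_v\subseteq y'$ for $\tau\le v\le2\tau$. Then

$$\tau\big[D(x')+D(y')-(1+2\kappa)|x'\cap H'|\big]\le\int_0^{2\tau}D(x'_v)\,dv.$$

By (10), $D(x')+D(y')\le O(F)$. Together with the two lower bounds, this proves

$$|D(x')|+|D(x'\setminus H)|=O(sN+L|x\triangle x'|)\quad\text{for every }x'.\tag{12}$$

*Step 4: Conclusion.* Let $|x\triangle x'|\le t$. Then (12) gives $|D(x')|+|D(y')|=O(sN)$, and so $\|\rho(y')\|_1=O(N)$.

Every $z\subseteq y'$ has the form $(x'\setminus T)\setminus H$ with $T=y'\setminus z$. Thus (12) also gives $|D(z)|=O(sN+L|T|)$. Applying (7) to $z\subseteq y'$ and to $y'\subseteq x'$ proves (a).

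Finally, (11) and (12) give $|x|=\|\rho(x\setminus H)\|_1+O(sN)$. Substituting this into (11) proves (b). □

### D. Proof of Lemma 4

Let $\mathcal S=\mathcal S_P\cap\mathcal S_Q$. If it is empty, take $w=0$. Otherwise, put $\Delta_e=\rho^P_e-\rho^Q_e$ and define

$$\psi_e=(u_e,v_e)=\Big(\mathrm{sgn}(\Delta_e)\sqrt{|\Delta_e|},\ \sqrt{\rho^P_e+\rho^Q_e}\Big).$$

The signed square roots of two real numbers $\xi,\xi'$ differ by at most $\sqrt{2|\xi-\xi'|}$. By (2),

$$\|\psi(y)-\psi(y')\|_2^2=O(sN+L|y\triangle y'|)\quad\text{for }y,y'\in\mathcal S.$$

Choose a maximal subset of $\mathcal S$ whose pairwise Hamming distances exceed $sN/L$. Hamming distance is squared Euclidean distance between indicator vectors. On this subset, $\psi$ is therefore $O(\sqrt L)$-Lipschitz. Kirszbraun's theorem gives an extension $\tilde\psi=(\tilde u,\tilde v)$ with

$$\|\tilde\psi(y)-\tilde\psi(y')\|_2^2=O(L|y\triangle y'|)\quad\text{for all }y,y'.\tag{13}$$

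Fix $y\in\mathcal S$, and put $\eta_e=\|\tilde\psi_e(y)-\psi_e(y)\|_2$. By maximality, $y$ is within distance $sN/L$ of a point where the two maps agree. Hence

$$\sum_e\eta_e^2=O(sN).\tag{14}$$

Let $\gamma(u,v)$ be $u/(\sqrt s|v|)$ clipped to $[-1,1]$, with $\gamma(u,0)=\mathrm{sgn}(u)$. Define $w_e=\gamma(\tilde u_e,\tilde v_e)$.

If $|u_e|>2\eta_e+\sqrt s\,v_e$, then $\tilde u_e$ has the sign of $u_e$ and $|\tilde u_e|>\sqrt s|\tilde v_e|$. In that case $w_e\Delta_e=|\Delta_e|$. Otherwise, $|\Delta_e|\le8\eta_e^2+2sv_e^2$. In both cases,

$$w_e\Delta_e\ge|\Delta_e|-16\eta_e^2-4sv_e^2.$$

Summing, and using (14) and $\sum_ev_e^2\le2C_1N$, proves (3).

For (4), put $c=\sqrt s|v|$. Then $c\gamma(u,v)$ is the median of $-c,u,c$. The median is 1-Lipschitz in the maximum norm. For any two points, it follows that

$$c|\gamma-\gamma'|\le|c\gamma-c'\gamma'|+|c-c'|\le2\|(u,v)-(u',v')\|_2.$$

Since $v_e^2\le2\tilde v_e^2+2\eta_e^2$ at $y$, the left side of (4) is at most

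$$\frac8s\|\tilde\psi(y')-\tilde\psi(y)\|_2^2+8\sum_e\eta_e^2.$$

Equations (13) and (14) finish the proof. □

### E. Proof of Lemma 5

Write $y=x\setminus H$, $h=x\cap H$ and $\rho=\rho^P$. Lemma 3 gives (F1) for every $x'$ within distance $t$. It remains to prove (F2).

*Step 1: An independent sample inside $h$.* Condition only on $y$, and suppose that $y\in\mathcal S_P$. The law of $h\subseteq U\setminus y$ is proportional to $P(y\cup h)s^{|h|}$. Given all other coordinates, the odds of $e\in h$ are at least $s\rho_e(y)$, by monotonicity.

The corresponding probability bound also holds given any subset of the other coordinates. Revealing coordinates one at a time therefore couples $h$ with a set $\zeta\subseteq h$ whose coordinates are independent, with means

$$\pi_e=\frac{s\rho_e(y)}{1+s\rho_e(y)}.$$

Here $\|\pi\|_1=O(sN)$ and $\|\pi-s\rho(y)\|_1=O(s^2N)$. Bernstein's inequality with $\ell=s^3N$ gives

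$$|\zeta|\ge s\|\rho(y)\|_1-O(s^2N).\tag{15}$$

*Step 2: Uniform control of the comparisons.* Fix $Q\ne P$ and write $w=w^{\{P,Q\}}$. Let $\mathcal Y$ consist of the members of $\mathcal S_P\cap\mathcal S_Q$ within distance $t$ of $y$. With $\beta=s^3N/|U|\le1$,

$$|\mathcal Y|\le\beta^{-t}(1+\beta)^{|U|}\le\exp(t\Lambda+s^3N).$$

If $\mathcal Y$ is nonempty, fix $y_0\in\mathcal Y$. For every $y'\in\mathcal Y$, we claim that

$$\sum_e\rho_e(y)\big(w_e(y')-w_e(y_0)\big)^2=O(\sqrt K\,s^{3/2}N).\tag{16}$$

In the general setting, (2) lets us replace $\rho(y)$ by $\rho(y_0)$ at a cost of $O(sN)$. Then (4) gives $O(sN+Lt/s)=O(\sqrt s\,N)$, as required. In the local setting, Lemma 1(a) shows that at most $4Mt$ weights differ. The sum is then $O(Kt)$, which also proves (16).

Apply Bernstein's inequality to $w(y_0)$ with $\ell=s^3N$. The deviation is $O(s^2N)$. Apply it next to each difference $w(y')-w(y_0)$, with

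$$\ell=t\Lambda+2s^3N\le3s^{3/2}N/\sqrt K\le3s^2N.$$

By (16), the deviation is

$$O\left(\sqrt{s\cdot\sqrt K\,s^{3/2}N\cdot\frac{s^{3/2}N}{\sqrt K}}+s^2N\right)=O(s^2N).$$

Take a union bound over $Q$ and $y'$. With probability $1-O(2^d\exp(-s^3N))$, inequality (15) holds and

$$|\langle w(y'),\zeta-\pi\rangle|=O(s^2N)\quad\text{for all }Q\text{ and }y'\in\mathcal Y.\tag{17}$$

*Step 3: Returning to the held-out links.* Intersect this event with that of Lemma 3, and suppose that $|x|\le N$. Lemma 3(b) and (15) give $|h\setminus\zeta|=O(s^2N)$.

Let $|x\triangle x'|\le t$ and $y'=x'\setminus H$. The vectors $\mathbf 1_{x'\cap H}-s\rho(y')$ and $\zeta-\pi$ differ in $\ell_1$ by at most

$$t+|h\setminus\zeta|+\|\pi-s\rho(y)\|_1+s\|\rho(y)-\rho(y')\|_1=O(s^2N),$$

where the last term is bounded by (2). Whenever (F2) requires a comparison with $Q$, we have $y'\in\mathcal Y$. Thus (17) proves (F2) for a sufficiently large $C_2$. □

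### F. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** In either setting of Algorithm 1, suppose that

$$s^3N\ge C_3d\qquad\text{and}\qquad\varepsilon t\ge C_3d\tag{18}$$

for a sufficiently large constant $C_3$. We apply Lemma 5 and the guarantee of the exponential mechanism. With probability at least $0.999$, either $|x|>N$, or $P$ has score $t$ and the selected model $Q$ has positive score.

In the latter case, both models fit $x$. If $Q\ne P$, subtract their inequalities (F2) and apply (3). This gives $\|\rho^P(y)-\rho^Q(y)\|_1=O(sN)$. By (F1), the same bound holds at $x$. The map $r\mapsto r/(1+r)$ is 1-Lipschitz, so $\mathrm{err}=O(sN)$.

Choose $s=c\alpha$ with $c$ small enough that this error is at most $\alpha N$. In the general setting, $t=\lfloor s^{5/2}N/\Lambda\rfloor$, so the assumption on $N$ implies (18). Privacy was shown in Section VI-A. □

**Proof of Theorem 3.** The lower bounds follow from Theorem 1, because $M'=\Theta(M)$ for fixed $k$. For the upper bounds, put $N=|U|$.

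*Arbitrary models.* We use pairwise tests and the standard coloring argument for dependent sums [22]. Define

$$\Phi(Q)=\max_{Q'\in\mathcal P}\Big|\sum_{e\in U}\mathrm{sgn}\big(p_e^Q(x)-p_e^{Q'}(x)\big)\big(\mathbf 1\{e\in x\}-p_e^Q(x)\big)\Big|.$$

By Lemma 1(a) and the symmetry of the relation $f\in\Gamma(e)$, this quantity has sensitivity at most $4M$. Select $Q$ by the exponential mechanism with score $-\Phi$.

Color $U$ with $2M$ colors so that $e$ and $f$ have different colors whenever $f\in\Gamma(e)$. Given the coordinates outside one color class, its coordinates are independent with means $p_e^P(x)$, and their signs in the sum are fixed.

Let $Z$ be one of the sums defining $\Phi(P)$. Hoeffding's lemma within each class and Hölder's inequality across classes give

$$\mathbb E\exp(\lambda Z)\le\exp(\lambda^2MN/4).$$

With probability at least $0.999$, we therefore have both $\Phi(P)=O(\sqrt{MNd})$ and $\Phi(Q)\le\Phi(P)+O(Md/\varepsilon)$. On this event,

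$$\mathrm{err}\le\Phi(P)+\Phi(Q)=O\big(\sqrt{MNd}+Md/\varepsilon\big).$$

This proves the upper bound on $N_{\rm all}$. It also proves the bound on $N_{\rm mon}$, without a logarithm, when $M\le1/\alpha$.

*Monotone models with $M>1/\alpha$.* Use Algorithm 1 with $\kappa=3$, $r_{\min}=1/3$ and $s=c\alpha$. Then $|x|\le N$ always holds, and $\Lambda=O(\log(1/\alpha))$. The output is the predictor of a $k$-path model, so it is admissible.

Use the local setting if $M\le1/\alpha^2$ and the general setting otherwise. In both cases $K=\Theta(M_2)$. Condition (18) therefore holds once $N$ exceeds a constant multiple of

$$\frac d{\alpha^3}+\frac{d\sqrt{M_2}}{\alpha^{3/2}\varepsilon}\log\frac1\alpha.$$

Since $M_1=1/\alpha$, this is the stated bound. □
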